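# Rules with Four Places Fully Reduce Every Rooted Petri Net with a Presburger State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyhedral abstraction comes with a calculus: equivalences between small nets are applied inside larger ones and then chained. A net that can be reduced to the empty net in this way has a Presburger-definable state space. We prove a converse, with an absolute bound on the number of places in a rule.

Take any Petri net with silent transitions and a Presburger-definable state space, and root it by adding a start transition. The result can be reduced to the empty net by rules with at most four places on each side. Rules may be used in both directions, their constraints are Presburger formulas, and their arc weights and numbers of transitions are unrestricted. The start transition is not needed for workflow nets or for nets without T-semiflows. In contrast, no bound on the number of places suffices if every rule has to remove a place.

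## 1. Introduction

Structural reductions, introduced by Berthelot [3], limit state explosion by simplifying a Petri net one small piece at a time. Amat, Berthomieu and Dal Zilio [1] gave this method an algebraic form. Their judgement $N_1\rhd_E N_2$ says that two labelled nets reach the same markings, by the same observations, up to a system of constraints $E$. It is preserved by synchronous product, hiding and chaining, so equivalences between small nets can serve as axioms. The axioms displayed in [1] have at most three places.

The best case occurs when a chain of reductions ends with the empty net, since $E$ then describes the whole state space. This happens for about a fifth of the benchmark in [1]. It requires a Presburger-definable state space, and the rules used in practice are known to be incomplete [4].

We ask whether locality is itself an obstacle. *Is there a number $k$ such that rules with at most $k$ places can fully reduce every net with a Presburger-definable state space?*

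There are reasons to expect a negative answer. A rule must hold in every context, so it cannot use what the other places guarantee. Even a safe place may be unbounded in the subnet that the rule sees. A rule cannot freely record history either, because related markings must be reached by exactly the same observations. Finally, every intermediate net must still have a Presburger-definable state space. We show that $k=4$ nevertheless suffices, once the net has a start transition.

**Outline and contributions.** We state the result in Sect. 2. In Sect. 3 we define transformations that involve a finite control and two counters, and prove that they compose. In Sect. 4 we show that the standard generators of a semilinear set can be transformed into one another, and we handle flat systems. Sect. 5 contains the main argument: a system started from a semilinear inductive invariant can be absorbed into a generator of that invariant. We derive completeness in Sect. 6, where we also show that steps which remove no place are unavoidable.

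## 2. Petri nets and derivations

### 2.1 Polyhedral equivalence

Our nets are marked and labelled, with arbitrary arc weights. We write $R(N)$ for the set of reachable markings. The *past* of a marking is the set of observation sequences that lead to it. A net is *closed* when all its transitions are silent.

As in [2], constraints are Presburger formulas. They can be taken existential, and their quantified variables are then the fresh variables of [1]. The following restates the definition in [1].

**Definition ($E$-equivalence).** We have $N_1\rhd_E N_2$ when:

- $E$ relates the initial markings;
- every reachable marking of either net is related to some marking of the other;
- related markings have the same past.

### 2.2 Derivations

A *rule of width $k$* is a valid equivalence $N_1\rhd_E N_2$ in which each net has at most $k$ places. To *apply* it is to replace $N_1\|M$ by $N_2\|M$, for some net $M$, with all labels hidden on both sides. Here $\|$ synchronizes on shared visible labels, and nets are taken up to renaming.

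We write $N\sim_k N'$ when finitely many applications of rules of width $k$ lead from $N$ to $N'$. This relation is symmetric. By the composition laws of [1], it implies $N\rhd_E N'$, where $E$ is the conjunction of the constraints used.

The *rooted form* $N^\bullet$ of $N$ has two more places: $s$, with one token, and $r$, with none. A silent start transition moves the token from $s$ to $r$, and every transition of $N$ reads $r$.

**Theorem 1 (Completeness).** For every closed net $N$, the following are equivalent:

1. $R(N)$ is Presburger-definable;
2. $N^\bullet\sim_4\emptyset$, using rules with at most two unbounded places on each side;
3. $N^\bullet\sim_k\emptyset$ for some $k$.

### 2.3 Counter systems and semilinear sets

An *action* $a=(a^-,a^+)$ takes a vector of counter values $v\ge a^-$ to $v+\Delta a$, where $\Delta a=a^+-a^-$. It *touches* $x$ if $a^-(x)$ or $a^+(x)$ is nonzero. We write $+v$ for $(0,v)$ and $\mathsf{skip}$ for $(0,0)$. A sequence of actions behaves like a single action, its *composite*, which is computed counter by counter.

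A *VASS* is a finite graph whose edges carry actions. A set of configurations is *inductive* if it is closed under moves. A *component* is a strongly connected component.

A linear set $b+P^*$ is *simple* if $P$ is linearly independent. We use the following known results. The last two are stated for vector addition systems and carry over by the usual encodings.

- **(F1)** [7, 8, 16] Presburger-definable sets of vectors of naturals are the semilinear sets. They are Boolean combinations of *atoms* $\ell(v)\ge c$ and $\ell(v)\equiv c \pmod m$, with $\ell$ an integer linear form. They are also finite disjoint unions of simple sets. Each $b+P^*$ is a finite union of simple sets $b'+P'^*$ with $b'\in b+P^*$ and $P'\subseteq P$. Parikh images of regular languages are semilinear.
- **(F2)** [10] A VASS with two counters has a semilinear reachability set.
- **(F3)** [13, 14] If $I,I'$ are semilinear and $\mathrm{post}^*(I)\subseteq I'$, there is a semilinear inductive $J$ with $I\subseteq J\subseteq I'$.
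- **(F4)** [15] If $R(N)$ is semilinear, there are transition sequences $\sigma_1,\dots,\sigma_m$ such that every reachable marking is reached by a sequence in $\sigma_1^*\cdots\sigma_m^*$.

## 3. A calculus of local steps

### 3.1 Programs and views

A *program* is a VASS with a *root*, which has no incoming edge, and some other states called *ports*, which have no outgoing edge. States that are not ports are *inner*. Execution starts at the root with all counters zero.

A program comes with a finite set $X$ of *kept* counters. Every other counter is a *scratch* counter and is declared either *tested* or *dropped*. The *result* $[\![A]\!]$ consists of the pairs $(q,v|_X)$ such that $q$ is a port, $(q,v)$ is reachable, and $v$ vanishes on the tested counters. A program is *plain* if it touches only kept counters.

A *view* is a set $S$ of at most two counters. In the view $S$, a configuration consists of a state and values for $S$. An edge acts on $S$ as usual and ignores the other counters. It emits the rest of its action as a letter, or emits nothing if that rest is $\mathsf{skip}$. Each configuration thus has a past.

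For a port $q$ and values $v$ of the kept counters in $S$, the *output* $\mathrm{out}_S(A)(q,v)$ is the union of the pasts of all $(q,w)$ such that $w$ extends $v$ and vanishes on the tested counters in $S$. Programs with equal outputs in some view have equal results.

**Definition (Step).** Let $A,B$ have the same ports and declarations. There is a *step* between them in the view $S$ if:

- $\mathrm{out}_S(A)=\mathrm{out}_S(B)$;
- in each direction, a Presburger-definable map sends every reachable inner configuration of one program to an inner configuration of the other with the same past.

We write $A\approx B$ when a finite chain of steps connects them.

We describe only the maps that are not obvious. Scratch counters used only inside a chain are assumed fresh.

The *sum* $A+B$ shares the root and the ports, and is otherwise disjoint. The program $A^\emptyset$ is $A$ without its edges into ports. The program $\mathbf 0$ has only a root and ports. Directly from the definition, $\approx$ is preserved by adding a summand, by $A\mapsto A^\emptyset$, by deleting ports, and by redeclaring a kept counter as tested or dropped.

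We turn $A^\emptyset$ into a closed net as follows. Each touched counter becomes a place and each edge a transition. The inner states $0,\dots,n$ are represented on two more places by the markings $(n-i,i)$. A transition consumes the code of its source and produces the code of its target. Since the codes are pairwise incomparable, the simulation is exact.

**Lemma 2 (Steps are rules).** If $A\approx B$, the nets of $A^\emptyset$ and $B^\emptyset$ are related by $\sim_4$, using rules with at most two unbounded places on each side.

*Proof.* Consider one step, in the view $S$. Let $N_1,N_2$ be the restrictions of the two nets to the control places and $S$, with transitions labelled by the letters they emit, over a common alphabet. Let $M$ have the other counters as places, and one transition for each letter. Then $N_1\|M$ and $N_2\|M$ are the two nets, up to isolated empty places. Such places are added or removed by rules of width one.

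Let $E$ consist of the pair of initial markings and the graphs of the two maps, restricted to reachable configurations. It is Presburger-definable by (F2), and $N_1\rhd_E N_2$. ∎

Call $A$ *erasable* if $A^\emptyset\approx\mathbf 0$. Our aim is to prove that the program of $N^\bullet$ is erasable.

### 3.2 Basic laws

Write $A\preceq B$ for $A+B\approx B$. This relation is transitive and compatible with $\approx$ and with sums. If $A\preceq B\preceq A$, then $A\approx B$.

**Lemma 3 (Exchange).** If $A$ is erasable and $\mathrm{out}_S(A)\subseteq\mathrm{out}_S(B)$ in some view, then $A\preceq B$. In particular, erasable programs with equal outputs in some view are equivalent.

*Proof.* We have $B\approx A^\emptyset+B$, and the identity maps give a step from $A^\emptyset+B$ to $A+B$. ∎

**Lemma 4 (Leaves and shortcuts).** The following changes yield an equivalent program:

- (a) adding a *leaf*, that is, a new inner state with a single incoming edge and no outgoing edge;
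- (b) adding an edge from $p$ to $q$ that carries the composite of a path from $p$ to $q$.

*Proof.* (a) Let the new edge be $(p,a,r)$. We use induction on the number of counters that $a$ touches. If there are none, $r$ has the past of $p$ in the empty view.

Otherwise let $a'$ be $a$ without its action on some touched counter $x$. First add a leaf $(p,a',r')$. In the view $\{x\}$, a reachable $(r,v)$ has the past of $(r',v-\Delta a(x))$, so we can add $r$. Then remove $r'$.

(b) Paths of length at most one are immediate, and longer ones reduce to length two. So let the path carry $a$ and then $b$, on counters $x_1,\dots,x_n$. Obtain $a_i,b_i$ from $a,b$ by letting $a_i$ act as the composite on $x_1,\dots,x_i$, and $b_i$ as $\mathsf{skip}$ on them.

Add leaves $(p,a_i,r_i)$ for $0\le i\le n$. Add $(r_0,b_0,q)$ in the empty view. Then add each $(r_i,b_i,q)$ in the view $\{x_i\}$, where the paths through $r_i$ and $r_{i-1}$ emit the same word and act identically. Since $b_n=\mathsf{skip}$, we can add $(p,a_n,q)$ in the empty view. Finally, remove the auxiliary edges and leaves in reverse order. ∎

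The *row* of a counter $x$ is the function $e\mapsto\Delta e(x)$ on edges. A counter is *increment-only* if no edge has a precondition on it.

**Lemma 5 (Row operations).** Let $A=A^\emptyset$, and let $z$ be increment-only. The following changes, and their inverses, yield an equivalent program:

- (a) replacing the row of $z$ by $\alpha z+\beta y$, where $y$ is another counter, $\alpha\neq0$ and $\beta$ are rational, and the new row takes values in $\mathbb N$;
- (b) making $z$ untouched, if its row is a rational combination of nonnegative rows of other counters.

*Proof.* (a) In the view $\{z,y\}$, the same paths are fireable in both programs. Use the injective map $(z,y)\mapsto(\alpha z+\beta y,y)$.

(b) Write $Dz+\sum u_iy_i=\sum v_iy_i$ with natural coefficients and $D>0$. Multiply $z$ by $D$, add the rows $u_iy_i$, and subtract the rows $v_iy_i$, one at a time. ∎

### 3.3 Preservation by composition

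Let $V$ be a VASS over $X$ whose states are the ports of $A$; we add ports without edges when needed. The program $A\cdot V$ runs $A$ and then $V$. The states of $V$ become inner, and each gets a $\mathsf{skip}$ edge to a new port of the same name. We write $V^\circ$ for $V$ without its edges.

Composition needs care, because runs of $A$ that fail their zero tests now continue into inner states. We hide these runs by giving every failed configuration the largest possible past.

**Lemma 6 (Composition).**

- (a) If $A\approx B$ and both are plain, then $A\cdot V\approx B\cdot V$.
- (b) Let $A,B$ be erasable and equivalent to plain programs $A',B'$. Suppose that a view $S$ contains all scratch counters touched by $A$ or $B$, and that $\mathrm{out}_S(A)=\mathrm{out}_S(B\cdot V)$. Then $B'\cdot V\approx A'\cdot V^\circ$.

*Proof.* Let $Z$ be a finite set of scratch counters containing those touched by $A$. Define $[A,V]_Z$ by adding to $A\cdot V$:

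- loops $z+1$ and $z-1$ at each state of $V$, for each dropped $z\in Z$;
- an inner state $j$, entered from the root by $\mathsf{skip}$, with loops $x+1$ and $x-1$ for all $x\in X\cup Z$;
- an edge $z+1$ from $j$ to each state of $V$, for each tested $z\in Z$.

By Lemma 4, we may put further loops at $j$ with any actions over $X\cup Z$. When comparing two such programs in a view, we use this to make every letter of either program readable at $j$. Then each reachable configuration at $j$ has the *full* past, consisting of all words. So does each reachable configuration at a state of $V$ in which a tested counter of the view is nonzero.

*Up to $\approx$, the choice of $Z$ is irrelevant.* Add a counter $z$ to $Z$ and use the view $\{z\}$. If $z$ is dropped, each new configuration $(q,v)$ has the old past of $(q,0)$. If $z$ is tested, configurations with $z=0$ keep their past, and the others have the old past of $(j,0)$. In both cases the outputs are unchanged.

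*If $A$ is plain, then $[A,V]_\emptyset\approx A\cdot V$.* No edge leaves $j$. Remove its two loops on $x$ in the view $\{x\}$, for each $x$ in turn. Then remove the leaf $j$.

*A step from $A$ to $B$ in a view $S\subseteq X\cup Z$ gives a step from $[A,V]_Z$ to $[B,V]_Z$.* Extend the two maps by the identity. We must compare the pasts of a configuration at a state of $V$. If a tested counter in $S$ is nonzero, both are full. Otherwise, a path to this configuration either passes through $j$, or leaves $A$ with the tested counters in $S$ equal to zero. Paths of the first kind do not depend on $A$. For the second kind, the dropped counters in $S$ can be changed silently on entering $V$, so only $\mathrm{out}_S(A)$ matters.

These three facts prove (a). For (b), take $Z=S\setminus X$. We claim that
$$B'\cdot V\approx[A^\emptyset+B,\,V]_Z\approx[A+B^\emptyset,\,V^\circ]_Z\approx A'\cdot V^\circ .$$
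The outer equivalences follow from the three facts. The middle one is a step in the view $S$ with identity maps. Indeed, at a state of $V$, both pasts are full if a tested counter is nonzero. Otherwise no path through $j$ contributes, and the pasts are given by $\mathrm{out}_S(B\cdot V)$ and $\mathrm{out}_S(A)$. ∎

## 4. Generating semilinear sets

### 4.1 Generators

A *generator* has one inner state $g$ besides the root. Its edges are an entry $+b$ from the root to $g$, loops $+p$ at $g$ for $p$ in a linearly independent set $P$, and a $\mathsf{skip}$ edge from $g$ to a port. The vectors may involve scratch counters.

**Lemma 7 (Erasing generators).** Generators are erasable. Suppose two generators have the same port and touch no tested counter. If their entries agree on $X$, and their loops agree on $X$ up to a bijection, then they are equivalent.

*Proof.* Delete the exit edge. Remove $b(x)$ from the entry in the view $\{x\}$, by translating $x$, for each $x$. Since $P$ is independent, Lemma 5(b) lets us add, for each $p$, a counter $\lambda_p$ that counts the loop $p$. It then lets us remove all the old rows. Delete each loop in the view $\{\lambda_p\}$, and then the leaf $g$.

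For the second claim, adding a row for a fresh dropped counter does not change the output in the view of that counter. By Lemma 3 it yields an equivalent generator. Two generators with disjoint dropped counters have a common extension of this kind. In general, pass through a third generator with fresh ones. ∎

For any finite family $P$ in $\mathbb N^X$, we can make the periods independent by giving each a private dropped counter. This defines a generator $G(b,P)$, unique up to $\approx$, with result $b+P^*$ at a given port.

The next lemma moves the effect of a counted loop to the time when its count was produced. We write $\sigma[z-1,h+1]$ for the action $\sigma$ extended by a decrement of $z$ and an increment of $h$.

**Lemma 8 (Conversion).** Let $H$ consist of a program $H_0=H_0^\emptyset$, a $\mathsf{skip}$ edge from its state $g$ to a new state $r$, a loop $\sigma[z-1,h+1]$ at $r$, and a $\mathsf{skip}$ edge from $r$ to a port. Here $\sigma$ is over $X$, $z$ is tested and increment-only in $H_0$, and $h$ is dropped and untouched in $H_0$. Assume, for each $x$ touched by $\sigma$, that:

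- $x$ is increment-only in $H_0$, and the row $x+\Delta\sigma(x)\,z$ is nonnegative there;
- at each $(g,x,z)$ reachable in the view $\{x,z\}$, the value of $x$ permits $z$ firings of $\sigma$.

Then $H$ is equivalent to the program obtained from $H_0$ by replacing each row $x$ by $x+\Delta\sigma(x)z$, renaming $z$ to $h$, and joining $g$ to the port by $\mathsf{skip}$.

*Proof.* For each $x$ in turn, replace its row and remove the action of the loop on $x$. In the view $\{x,z\}$, the same paths remain fireable. The map $x\mapsto x+\Delta\sigma(x)z$ preserves pasts. It is the identity when $z=0$, so the outputs agree.

The loop now touches only $z$ and $h$. In the view $\{z,h\}$, send $(q,z,0)$ to $(q,0,z)$ for $q$ in $H_0$, and send $(r,z,h)$ to $(g,0,z+h)$. ∎

**Lemma 9 (Inclusion and covering).**

- (a) If $b\in b'+P'^*$ and $P\subseteq P'^*$, then $G(b,P)\preceq G(b',P')$.
- (b) Let $P=P_0\sqcup\{p_1,\dots,p_k\}$ with $k\le2$, and put $f(u)=\sum u_ip_i$. If finitely many simple sets $c_l+U_l^*$ cover $\mathbb N^k$, then
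$$G(b,P)\preceq\sum_l G\bigl(b+f(c_l),\,P_0\sqcup f(U_l)\bigr).$$

*Proof.* (a) In the empty view, Lemma 3 gives $G(b,P)\preceq G(b,P\sqcup P')$.

Next, adding a period that is a sum of existing periods yields an equivalent generator. To see this, add the corresponding shortcut loop, and then let it increment a fresh dropped counter $\mu$. The output in the view $\{\mu\}$ is unchanged, so Lemma 3 applies. Hence $G(b,P\sqcup P')\approx G(b,P')$.

Finally, add to $G(b',P')$ a shortcut entry whose restriction to $X$ is $b$. In the empty view, its output contains that of a representative of $G(b,P')$.

(b) Take tested counters $z_i$ and dropped counters $h_i$, for $i\le k$. Define $H(c,U)$ from $G(b,P_0)$ as follows. Add $c$ to the entry and add the loops $U$, both acting on the $z_i$. Before the port, insert $k$ successive states, the $i$-th with the loop $(+p_i)[z_i-1,h_i+1]$.

Applying Lemma 8 to these loops, last one first, gives
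$$H(c,U)\approx G\bigl(b+f(c),P_0\sqcup f(U)\bigr).$$
In the view $\{z_1,\dots,z_k\}$, an output word of $H(c,U)$ is a word of $G(b,P_0)$ followed by the letters of the $k$ loops, with multiplicities in $c+U^*$. So the output of $H(0,\{e_1,\dots,e_k\})$ is contained in that of $\sum_l H(c_l,U_l)$. Apply Lemma 3. ∎

### 4.2 Seeds

A *seed* of a semilinear set $I$ of configurations is a sum of plain generators with result $I$. Seeds exist by (F1). A program is *tame* if it is equivalent to a seed.

**Proposition 10 (Uniqueness of seeds).** Any two seeds of $I$ are equivalent, and every generator is tame.

*Proof.* We first show that Lemma 9(b) can split $G(b,P)$ into finitely many pieces on each of which a given atom has a constant truth value.

For a congruence modulo $m$, use the covering $\mathbb N=\bigcup_{i<m}(i+m\mathbb N)$ on each period.

For an atom $\ell\ge c$, suppose first that $\ell$ takes both signs on $P$. Let $M=\max_P|\ell|$. Among the periods attaining $M$, choose $p$ with the fewest periods of opposite sign, and let $q$ be one of the latter. The covering
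$$\mathbb N^2=\{e_1,e_1+e_2\}^*\cup\{e_2,e_1+e_2\}^*$$
gives two pieces, in which $p+q$ replaces $q$ or $p$. The value $\ell(p+q)$ is zero or has the sign of $\ell(p)$, and its absolute value is less than $M$. Consider the triple formed by $M$, the number of periods attaining $M$, and the number of periods opposite to the chosen one. It decreases lexicographically in each piece that still has both signs, so the process ends.

We may now assume that $\ell\ge0$ on $P$, the other case being symmetric. On each period with $\ell(p)>0$, use $\mathbb N=\{0\}\cup\dots\cup\{K-1\}\cup(K+\mathbb N)$. On every resulting piece, $\ell$ is either constant or at least $\ell(b)+K$. For large $K$, the atom is constant on each piece.

Now let $G(b,P)$ have its result inside $I$, and fix a seed $A$ of $I$. Split $G(b,P)$ along all the atoms defining the simple sets of $A$. Each piece $b_1+P_1^*$ then lies in one of these sets, say $b'+P'^*$. Since $P'$ is independent, comparing coordinates gives $P_1\subseteq P'^*$. Lemma 9(a) yields $G(b,P)\preceq A$. This proves uniqueness.

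By (F1) and Lemma 9(a), the set $b+P^*$ also has a seed $A$ with $A\preceq G(b,P)$. So $G(b,P)$ is tame.

Finally, let a generator touch a tested counter $z$. In the view $\{z\}$, its output is empty if the entry increments $z$. Otherwise, its output is unchanged when the loops touching $z$ are deleted. Lemma 3 therefore eliminates the tested counters one at a time. ∎

We write $\langle I\rangle$ for any seed of $I$. Tame programs are erasable. They are closed under sums, under deleting ports, and under redeclaring kept counters.

We say that $V$ is *tame from $I$* if $\langle I\rangle\cdot V$ is tame. By Lemma 6(a), the choice of seed does not matter.

### 4.3 The transfer principle

A state fed by several generators forgets which one was used. To erase it, we first recover this information from the counters.

**Lemma 11 (Separation).** Let $L$ have one state, and either no edge or a single loop $\sigma[h+1]$, where $h$ is zero on $I$ and untouched by $\sigma$. Let $I$ be the disjoint union of simple sets $K_i$, with plain generators $G_i$. Then
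$$(\langle I\rangle\cdot L)^\emptyset\approx\sum_i(G_i\cdot L)^\emptyset .$$
Moreover, $\langle I\rangle\cdot V^\circ\approx\langle I\rangle$ for every $V$ and every semilinear $I$.

*Proof.* Choose a seed for each $K_i$ such that all atoms defining the sets $K_j$ are constant on each generator. For a partition $\Pi$ of all these generators, let $M(\Pi)$ be the program in which each block feeds its own copy of $L$, with no edges into ports.

We claim that refining $\Pi$ by an atom yields an equivalent program. Let $\ell=\ell^+-\ell^-$ be its linear form, where $\ell^\pm$ have nonnegative coefficients.

For each $x$, add a counter holding the value that $x$ had on entering $L$. Without a loop, this is a copy of $x$. With a loop, its row is $x-\delta h$, where $\delta=\Delta\sigma(x)$. Lemma 5(a) builds this row in two operations, starting with $x$ if $\delta\ge0$ and with $-\delta h$ otherwise. By Lemma 5(b), add counters $y,y'$ holding $\ell^+$ and $\ell^-$ of these entry values.

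In the view $\{y,y'\}$, the value $y-y'$ determines the truth of the atom on the generator that was used. Splitting each copy of $L$ accordingly is therefore a step. Removing the added counters proves the claim.

The one-block partition and the partition by $i$ have the same refinement by all the atoms, because the $K_i$ are disjoint. Changing seeds by Lemma 6(a) gives the first statement.

When $L$ has no edge, $(G_i\cdot L)^\emptyset$ is $G_i^\emptyset$ with a leaf. Hence $\langle I\rangle\cdot V^\circ$ is erasable. It has the output of $\langle I\rangle$ in the empty view, so Lemma 3 applies. ∎

**Proposition 12 (Transfer).** Let $A,B$ be tame, and let the view $S$ contain all scratch counters they touch. If $\mathrm{out}_S(A)=\mathrm{out}_S(B\cdot V)$, then $V$ is tame from $[\![B]\!]$.

*Proof.* By Lemmas 6(b) and 11, $\langle[\![B]\!]\rangle\cdot V\approx\langle[\![A]\!]\rangle\cdot V^\circ\approx\langle[\![A]\!]\rangle$. ∎

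We often take $A=B$. The hypothesis then says that the output of $A$ is *closed under $V$* in the view $S$. It also implies that $[\![A]\!]$ is inductive.

### 4.4 Flat systems

**Lemma 13 (One edge).** A VASS with one edge is tame from every semilinear set $I$.

*Proof.* **An edge $(p,a,q)$ with $p\ne q$.** Choose a seed $B$ of $I$ such that, on each generator with port $p$, the action $a$ is enabled everywhere or nowhere. For such a generator $G$, let $G^a$ be $G$ with its exit replaced by $(g,a,q)$. In the empty view, $B+\sum G^a$ has the output of $B\cdot V$. By Proposition 12, it suffices to show that each $G^a$ is tame.

If $a$ is enabled everywhere, move its effect on $x$ to the entry edge and drop its guard on $x$. This is a step in the view $\{x\}$. Doing so for every $x$ leaves a generator.

If $a$ is enabled nowhere, a single counter $x$ blocks it throughout, since a linear set is directed. The output in the view $\{x\}$ is then empty, and $G^a\approx\mathbf 0$.

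**A loop $\sigma$.** By Lemma 11, we may assume that $V$ has one state. Let $F(I,\sigma)$ be $\langle I\rangle\cdot L$, where $L$ has the loop $\sigma[h+1]$ and $h$ is dropped. We may change its seed, by applying Lemma 6(a) with $h$ kept and then redeclaring $h$. In the view $\{h\}$, it has the output of $\langle I\rangle\cdot V$. So it suffices to prove that $F(I,\sigma)$ is tame.

*First, $F(I,\sigma)$ is erasable, for all $I$ and $\sigma$.* Put $\delta_x=\Delta\sigma(x)$. Let $n_x\in\mathbb N\cup\{\infty\}$ be the number of consecutive firings of $\sigma$ that the value of $x$ permits, and let $n=\min_x n_x$. By Lemma 11, we may assume that the seed is a single generator and that, throughout $I$, one of the following holds for a fixed counter $y$:

1. $n_y=0$;
2. $n=\infty$;
3. $0<n=n_y<\infty$, and $y$ is constant modulo $\delta_y$.

Let $r$ be the state of $L$, and delete its exit. In case 1, delete the loop in the view $\{y\}$, and then the leaf $r$.

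In cases 2 and 3, a counter $x$ with $\delta_x\ge0$ never blocks the loop. Remove the action of the loop on $x$ in the view $\{x,h\}$, using the map $x\mapsto x-\delta_xh$.

In case 3, consider also each $x\ne y$ with $\delta_x<0$. On $I$, the function $x+\delta_xn_y$ is affine and takes values in $\mathbb N$. Change the generator so that it produces this value in $x$, and remove the action of the loop on $x$. In the view $\{x,y\}$, only $y$ limits the loop in either program. The map $x\mapsto x+\delta_xn_y$, at $g$ and $r$, therefore gives a step. The periods undergo an invertible linear map, so they remain independent.

The loop now touches only $h$ in case 2, and only $y$ and $h$ in case 3. In the view of these counters, a configuration at $r$ has the past of the configuration at $g$ obtained by undoing $h$ iterations. So we can delete $r$, and Lemma 7 applies.

*Second, $F(I,\sigma)$ is tame.* Take a tested counter $z$ and put $\sigma'=\sigma[z-1]$. Add a loop $z+1$ to every generator of the seed. In the view $\{z\}$, the programs $F(I,\sigma)$ and $F(I\times\mathbb N,\sigma')$ then have equal outputs. Both are erasable, so they are equivalent.

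Now change the seed of $I\times\mathbb N$, treating $z$ as kept while doing so. Choose it so that each of its simple sets $K$ satisfies either $z\le n$ throughout, or $z>n_y$ throughout for a fixed $y$. Lemma 3, in the empty view, gives
$$F(I\times\mathbb N,\sigma')\approx\sum_KF(K,\sigma').$$
A summand of the first kind is equivalent to a generator, by Lemma 8. A summand of the second kind has empty output in the view $\{y,z\}$, so it is equivalent to $\mathbf 0$. ∎

**Lemma 14 (Sequences).** Let $V_1,\dots,V_m$ be obtained from $V$ by deleting edges. Suppose that every path of $V$ has the same endpoints and the same word, in the empty view, as some concatenation of a path of $V_1$, …, a path of $V_m$. Put $I_i=\mathrm{post}^*_{V_i}(I_{i-1})$. If each $V_i$ is tame from $I_{i-1}$, then $V$ is tame from $I_0$. In particular:

- (a) if each component of $V$ has at most one edge, then $V$ is tame from every semilinear set;
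- (b) if $I$ is semilinear and inductive, and each component is tame from its part of $I$, then $V$ is tame from $I$.

*Proof.* The plain program $A=\langle I_0\rangle\cdot V_1\cdots V_m$ is tame, by Lemma 6(a). Apply Proposition 12 with $B=\langle I_0\rangle$ and $S=\emptyset$. For (a) and (b), list the components and the individual edges between them in topological order, and use Lemmas 11 and 13. ∎

## 5. Absorbing a system into an invariant

We now prove that every VASS is tame from each of its semilinear inductive sets. The first lemma allows us to record history in the control state, and to keep part of a counter there.

**Lemma 15 (Covers).** Let $V',V$ be VASS over $X$, and let $x\in X$. Let $\Phi(q,v)=(\pi(q),v+w(q)e_x)$, where $\pi$ maps states of $V'$ to states of $V$, and $w(q)\in\mathbb N$ is an *offset*. Let $V'$ be tame from a semilinear inductive set $I'$.

In the view $\{x\}$, suppose the following for each configuration $c$ of $V'$ that is reachable in $\langle I'\rangle\cdot V'$: every move of $V$ from $\Phi(c)$ is the image of a move of $V'$ from $c$ with the same letter. Then $\Phi(I')$ is inductive, and $V$ is tame from it.

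*Proof.* Follow $\langle I'\rangle\cdot V'$ by the acyclic system with edges $(q,+w(q)e_x,\pi(q))$, and keep only the ports of $V$. This plain program is tame by Lemmas 6(a) and 14(a). Its result is $\Phi(I')$, and its output is closed under $V$ in the view $\{x\}$. Apply Proposition 12. ∎

### 5.1 Systems that only increment

**Lemma 16 (Increments).** If all counters of $V$ are increment-only, then $V$ is tame from every semilinear inductive set $I$.

*Proof.* **One state.** Let the loops be $+p_1,\dots,+p_m$. Let $V_i$ be $V$ with new kept counters $\lambda_1,\dots,\lambda_i$ that count the first $i$ loops. Add the loops of $V_m$ to each generator of a seed of $I$. The periods remain independent, so we obtain a seed of some set $I_m$. Its output is closed under $V_m$ in the empty view. Hence $V_m$ is tame from $I_m$.

Let $I_i$ be the projection of $I_m$ that forgets $\lambda_{i+1},\dots,\lambda_m$. It is inductive for $V_i$, and $I_0=I$. If $V_i$ is tame from $I_i$, redeclare $\lambda_i$ as dropped in $\langle I_i\rangle\cdot V_i$. This gives a tame program with result $I_{i-1}$, whose output is closed under $V_{i-1}$ in the view $\{\lambda_i\}$. Proposition 12 thus takes us down to $V_0=V$.

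**Several states.** We delay increments until a cycle closes. For a set $Z$ of states, let $C_Z$ be the set of effects of the simple cycles inside $Z$.

For $Y\subseteq X$, define $W_Y$ as follows. Its states are the pairs $(Z,\rho)$, where $\rho$ is a simple path inside $Z$. For each edge $e$ of $V$ leaving the end of $\rho$, write $\rho e=\rho'\theta$, where $\rho'$ is a simple path and $\theta$ is empty or a simple cycle. Let $Z'$ be $Z$ with the target of $e$ added. Then $W_Y$ has an edge from $(Z,\rho)$ to $(Z',\rho')$. It adds $\Delta\theta$ to the counters in $Y$, and $\Delta e$ to the others.

Let $W^+$ be $W_X$ with extra loops $+c$ at $(Z,\rho)$, for all $c\in C_Z$. Put
$$J=\{((Z,\rho),v)\;:\;(\mathrm{end}(\rho),\,v+\Delta\rho+c)\in I\text{ for all }c\in C_Z^*\}.$$
This set is semilinear and closed under the extra loops. It is also closed under the other edges. Indeed, $I$ is inductive, and every simple cycle inside $Z'$ but not inside $Z$ passes through the target of $e$.

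The system $L$ formed by the extra loops is tame from $J$, by the one-state case. Every path of $W^+$ is a simple path with closed walks inserted. The set $Z$ is constant along a closed walk, so the word of that walk can be read in $L$. Lemma 14 therefore applies to a sufficiently long list that alternates $L$ with the single edges of $W^+$. Thus $W^+$ is tame from $J$.

Now apply Lemma 15 repeatedly. Pass from $W^+$ to $W_X$ with offset zero, from $W_Y$ to $W_{Y\setminus\{x\}}$ with offset $\Delta\rho(x)$, and from $W_\emptyset$ to $V$ by keeping only $\mathrm{end}(\rho)$. The final image of $J$ lies in $I$. It contains $I$, as one sees by taking $Z=\{q\}$ and $\rho$ the empty path at $q$. ∎

### 5.2 Relaxing the guards

Let $U$ be an upward-closed inductive set. Call $I\subseteq U$ *saturated in $U$* if, for every $(p,v)\in I$ and every path $\rho$ from $p$ to $q$,
$$(q,v+\Delta\rho)\in U\quad\Longrightarrow\quad(q,v+\Delta\rho)\in I .$$
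The path need not be fireable. A saturated set is inductive.

**Lemma 17 (Relaxation).** If $I$ is semilinear and saturated in $U$, then $V$ is tame from $I$.

*Proof.* Let $X=\{x_1,\dots,x_n\}$. The states of $V_0$ are the finitely many minimal elements $(p,u)$ of $U$. For each of them, and each edge $(p,a,q)$, choose a minimal element $(q,u')$ with $u'\le\max(u,a^-)+\Delta a$. One exists because $U$ is upward closed and inductive. Give $V_0$ the edge $((p,u),a,(q,u'))$.

Define $V_j$ from $V_0$ using new kept counters $d_1,\dots,d_j$. For $i\le j$, an edge with action $a$ has no guard on $x_i$; it adds $a^+(x_i)$ to $x_i$ and $a^-(x_i)$ to $d_i$.

Let $\hat I$ be the set of all $(q,v+\Delta\rho)$ with $(p,v)\in I$ and $\rho$ a path from $p$ to $q$, negative entries being allowed. Taking $d_i=0$ for $i>j$, put
$$I_j=\{((q,u),v,d)\;:\;(q,v-d)\in\hat I,\ \ v(x_i)\ge u(x_i)\text{ for }i>j\}.$$
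This set is semilinear and inductive for $V_j$. By Lemma 16, $V_n$ is tame from $I_n$.

Suppose $V_j$ is tame from $I_j$. Follow $\langle I_j\rangle\cdot V_j$ by the following system. At each state $(q,u)$, a loop decrements both $x_j$ and $d_j$. An edge then checks $x_j\ge u(x_j)$ and leads to a copy of the state. Keep only the ports of the copies, and redeclare $d_j$ as tested. The resulting program $A$ is tame, by Lemmas 6(a) and 14(a), and $[\![A]\!]=I_{j-1}$.

In the view $\{x_j,d_j\}$, a word is in the output of $A$ at $((q,u),m)$ exactly when $m\ge u(x_j)$ and the word leads, in $\langle I_j\rangle\cdot V_j$, to the state $(q,u)$ with $x_j-d_j=m$. An edge of $V_{j-1}$ enabled at $m$ has a counterpart in $V_j$ with the same letter. That counterpart changes the difference to $m+\Delta a(x_j)\ge u'(x_j)$. So the output is closed under $V_{j-1}$, which is therefore tame from $I_{j-1}$.

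Finally, Lemma 15 forgets $u$. The image of $I_0$ is $\hat I\cap U=I$. ∎

### 5.3 Long runs

The next lemma uses the pumping argument behind the reachability algorithms of Mayr, Kosaraju and Lambert [12].

**Lemma 18 (Long runs).** Let $V$ be strongly connected, and let $I$ be semilinear and inductive. There are $c\ge1$, an upward-closed inductive set $U$, and a semilinear set $I_\top\subseteq I$ saturated in $U$, with the following property. If a run starts in $I$, uses every edge at least $c$ times, and gives each touched counter a value at least $c$ at some moment, then it ends in $I_\top$.

*Proof.* Call a downward-closed set *thin* if, for some bound, each of its configurations has a touched counter below that bound.

For states $p,q$, consider the triples $(v,\pi,w)$ of vectors of naturals such that:

- $(p,v)\in I$ and $(q,w)\notin I$;
- $\pi$ counts edges and satisfies Kirchhoff's equations for a path from $p$ to $q$;
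- $w=v+\Delta\pi$.

Decompose this semilinear set into linear sets. For one of them, $K$, let $(v,\pi,w)$ be its base and $(v^*,\pi^*,w^*)$ the sum of its periods. Let $D_K$ be the downward closure of $\mathrm{post}^*\{(p,v+jv^*):j\in\mathbb N\}$. Let $D'_K$ be the downward closure of $\mathrm{pre}^*\{(q,w+jw^*):j\in\mathbb N\}$. These sets are closed under successors and under predecessors, respectively.

*Claim: $\pi^*$ has a zero entry, or $D_K$ is thin, or $D'_K$ is thin.*

Suppose not. Adding $(v^*,\pi^*,w^*)$ to the base, we may assume $\pi\ge1$. By Euler's theorem, $\pi$ then counts the edges of a path $\rho$ from $p$ to $q$.

Since $D_K$ is not thin and $V$ is strongly connected, there is a cycle $\alpha$ at $p$ with the following property for all large $m$: it is fireable from $v+mv^*$, and $s=mv^*+\Delta\alpha$ is positive on the touched counters. Symmetrically, there is a cycle $\beta$ at $q$ that can end in $w+mw^*$, with $t=mw^*-\Delta\beta$ positive on the touched counters.

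Fix $m$ so large that $m\pi^*$, minus the edge counts of $\alpha$ and $\beta$, is positive. This difference counts the edges of a cycle $\gamma$ at $p$, and $\Delta\gamma=t-s$. For large $j$,
$$(p,v+jmv^*)\xrightarrow{\alpha^j}(p,v+js)\xrightarrow{\gamma^j}(p,v+jt)\xrightarrow{\rho}(q,w+jt)\xrightarrow{\beta^j}(q,w+jmw^*)$$
is a run. Indeed, each copy of $\alpha$ starts at or above $v+mv^*$, and each copy of $\beta$ ends at or above $w+mw^*$. The copies of $\gamma$ and the path $\rho$ start with all touched counters at least $j$. This run leaves $I$, a contradiction. The claim is proved.

Let $D$ be the union of the thin sets $D_K$, and $D'$ the union of the thin sets $D'_K$. Each is a finite union of *ideals*, that is, downward closures of configurations with entries in $\mathbb N\cup\{\omega\}$. Choose $c$ above all finite entries of these ideals, and above all edge counts in the bases of the sets $K$. Let $U$ be the complement of $D'$, and put
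$$I_\top=\{(q,v+\Delta\rho)\in U\;:\;(p,v)\in I\setminus D,\ \rho\text{ a path from $p$ to $q$ using every edge at least $c$ times}\}.$$
The set $U$ is upward closed and inductive. The set $I_\top$ is semilinear and saturated in $U$. An element of $I_\top\setminus I$ would give a triple in some $K$ for which all three alternatives of the claim fail. So $I_\top\subseteq I$.

It remains to show that a run as in the statement neither starts in $D$ nor ends in $D'$. Suppose a run starts in $D$. If an edge is enabled somewhere in an ideal of $D$, the image of that ideal lies in another ideal of $D$, whose $\omega$-entries include the previous ones. Follow the run through such ideals. By thinness, the last ideal has a finite entry on some touched counter. This counter has a finite entry in every earlier ideal, so it stays below $c$ throughout the run. The argument for $D'$ is symmetric. ∎

### 5.4 The general case

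**Theorem 19 (Absorption).** Every VASS $V$ is tame from every semilinear inductive set $I$.

*Proof.* We use lexicographic induction on the number of touched counters and the number of edges. By Lemmas 11 and 14(b), we may assume that $V$ is strongly connected and has an edge. Let $X_0$ be its set of touched counters, and take $c$ and $I_\top$ from Lemma 18.

For $Y\subseteq X_0$, we define a system $W_Y$ that counts edges up to $c$ and stores each counter of $Y$ in the control until it first reaches $c$. Its states are the triples $(p,\kappa,\theta)$, where $\kappa$ maps edges to $\{0,\dots,c\}$ and $\theta$ maps $Y$ to $\{0,\dots,c-1,\omega\}$.

An edge $e=(p,a,q)$ is available when $\theta(x)\ge a^-(x)$ for all $x\in Y$. It increases $\kappa(e)$ unless $\kappa(e)=c$. For each $x\in Y$ with $\theta(x)$ finite, put $m=\theta(x)+\Delta a(x)$.

- If $m<c$, the edge sets $\theta(x)=m$ and does not touch $x$.
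- Otherwise, it sets $\theta(x)=\omega$ and adds $m$ to $x$.

On all other counters it acts as $a$.

A configuration is *proper* if $x=0$ whenever $\theta(x)$ is finite. It represents the configuration of $V$ obtained by adding the finite entries of $\theta$ to the counters. The *top* states are those with $\kappa\equiv c$ and $\theta\equiv\omega$. They form a copy of $V$ that no edge leaves.

Lift each element of $I$ to a proper configuration of $W_{X_0}$, with $\kappa=0$, and with $\theta(x)=\omega$ exactly when its value of $x$ is at least $c$. Every configuration reachable from these lifts is proper and represents an element of $I$. At a top state it represents an element of $I_\top$, by Lemma 18. By (F3), some semilinear inductive set $J$ contains the lifts and has these same properties. Enlarge $J$ so that its top part is exactly $I_\top$. It remains inductive.

On each component of $W_{X_0}$, both $\kappa$ and the set of $\omega$-entries of $\theta$ are constant. There are three cases.

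- If some $\theta(x)$ is finite, the component does not touch $x$. The induction hypothesis applies.
- If $\theta\equiv\omega$ and $\kappa(e)<c$ for some $e$, the component is a copy of a subsystem of $V$ without $e$. The induction hypothesis applies again.
- The top component is tame from $I_\top$, by Lemma 17.

By Lemma 14(b), $W_{X_0}$ is tame from $J$.

Now use Lemma 15 to pass from $W_Y$ to $W_{Y\setminus\{x\}}$. The offset is $\theta(x)$ when this is finite, and zero otherwise. Moves lift because, even in the view $\{x\}$, every reachable configuration with $\theta(x)$ finite has $x=0$. A last application forgets $\kappa$. The final image of $J$ is $I$. ∎

## 6. Completeness and its limits

### 6.1 Proof of Theorem 1

Clearly (2) implies (3). If (3) holds, then $N^\bullet\rhd_E\emptyset$ for some $E$. So $E$ defines $R(N^\bullet)$, and (1) follows.

Assume (1). Let $m_0$ be the initial marking, and let $V$ be the one-state VASS whose loops are the transitions of $N$.

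The places $s,r$ of $N^\bullet$ encode two control states, as in Sect. 3.1. For each other place $x$, a rule on $\{s,r,x\}$ removes the initial tokens of $x$ and lets the start transition produce them. This rule relates the two initial markings, and is the identity after the start. We obtain the net of a program whose root leads to $V$ by the edge $+m_0$. Add a leaf $g$ with entry $+m_0$, and reroute that edge through $g$ in the empty view. The result is $(\langle\{m_0\}\rangle\cdot V)^\emptyset$.

Take $\sigma_1,\dots,\sigma_m$ from (F4). Let $V^+$ be $V$ with their composites as extra loops. By Lemma 4,
$$\langle\{m_0\}\rangle\cdot V\approx\langle\{m_0\}\rangle\cdot V^+ .$$
Apply Lemma 14 to the list formed by the single loops $\sigma_1,\dots,\sigma_m$, followed by $V^+$ itself. The single loops are tame by Lemma 13, and together they lead from $\{m_0\}$ to $R(N)$. By Theorem 19, $V^+$ is tame from $R(N)$.

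Hence $\langle\{m_0\}\rangle\cdot V$ is tame, and therefore erasable. By Lemma 2, its net reduces to the net of $\mathbf 0$. That net has only isolated places, which rules of width one remove. ∎

### 6.2 Nets that need no start transition

Of a *workflow net* we use two properties: its initial marking is one token in a place without incoming arcs, and every transition has an input place. A *T-semiflow* is a nonempty multiset of transitions whose total effect is zero.

**Corollary 20.** Let $N$ be a closed net that is a workflow net or has no T-semiflow. Then $N\sim_4\emptyset$ if and only if $R(N)$ is Presburger-definable.

*Proof.* It suffices to show that $N\sim_4N^\bullet$. A rule of width three adds a copy of a place, or a place whose arc weights and marking are the sums of those of two places. Such a place never blocks a transition. By repetition, we can add any two nonnegative integer combinations $y,y'$ of the places.

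For a workflow net, let $y$ be the initially marked place and $y'$ the sum of the others. If there is no T-semiflow, Gordan's theorem gives an integer linear form that every transition strictly increases; write it as $y-y'$.

Let $N_1$ be the restriction to $\{y,y'\}$, with a distinct label on each transition. In both cases, no nonempty firing sequence of $N_1$ returns to its initial marking, which therefore has past $\{\varepsilon\}$. Relate this marking to the initial marking of $N_1^\bullet$, and relate every marking of $N_1$ to its copy after the start. This is a rule of width four from $N_1$ to $N_1^\bullet$. Apply it, and then remove the auxiliary places. ∎

### 6.3 Rules that remove places are not enough

**Proposition 21.** For every $n\ge3$, there is a closed net $N_n$ with $n$ places such that $N_n\sim_4\emptyset$, but no application of a rule of width $n-2$ to $N_n$ decreases the number of places.

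*Proof.* The places $x_1,\dots,x_n$ are initially empty. For $1\le i\le n$, the transition $t_i$ has no input. It adds $i$ tokens to every place, and one more to $x_i$. The state space is a linear set and there is no T-semiflow, so Corollary 20 gives $N_n\sim_4\emptyset$. The incidence matrix has determinant $1+\sum_i i\ne0$.

Write $N_n$ as $N_1\|M$ with its labels hidden, where $N_1$ has $k$ places and $1\le k\le n-2$. Let $N_1\rhd_E N_2$. Since $M$ has at least two places, the effects of the $t_i$ on $M$ are nonzero and pairwise distinct. It follows that $N_1$ has no silent transition, that each $t_i$ comes from a synchronization on some label $a_i$, and that $N_1$ has only one transition labelled $a_i$.

So every word over the $a_i$ lies in the past of exactly one marking of $N_1$. These markings form a linear set $Y$ of dimension $k$, and their pasts are pairwise distinct. Hence $E$ defines a partial function from the markings of $N_2$ onto $Y$. A Presburger-definable function is a finite union of restrictions of affine maps, so it cannot increase dimension. Thus $N_2$ has at least $k$ places. ∎

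## 7. Related work and conclusion

For rooted closed nets, rules with four places achieve every full reduction that rules of any size can achieve.

### 7.1 Related work

The equivalence and its composition laws come from [1]. Full reduction was studied earlier by Berthomieu, Le Botlan and Dal Zilio [4], who note that their rules are incomplete.

The closest later work is by Amat, Dal Zilio and Le Botlan [2]. They prove that checking an $E$-equivalence is undecidable, decide a parametric variant, and observe that polyhedral reductions collapse flat parts of a net. Their results concern the validity of a given rule. To our knowledge, no bound was known on the width needed to reduce all nets with a Presburger-definable state space, rooted or not.

Complete sets of reductions exist for structural classes, notably live and bounded free-choice nets [6]. These preserve liveness and boundedness, and do not aim to describe the state space. Sobociński and Stephens [17] check reachability in bounded nets compositionally, by forgetting the internal states of components.

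Our proof relies on Leroux's theorems on invariants and flatness [13–15]. Flatness identifies firing sequences that suffice to reach every marking. It does not let a local rule discard the other sequences, which is the purpose of Theorem 19. Several other ingredients are borrowed. The pumping in Lemma 18 is classical [12], and storing small counters in the control follows Karp and Miller [11]. Subdividing a cone by sums of two generators is standard in toric geometry [5]. Masking failed runs by making all failed markings reachable is similar to a device of Hack [9].

### 7.2 Future work

Our result bounds places only. The two control places may encode a large automaton, the family of rules is infinite, and we give no bound on the length of derivations. We do not know whether three places suffice, or whether the start transition can always be omitted. We also leave open whether a fixed width suffices to connect equivalent nets whose state spaces are not Presburger-definable.

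## References

1. N. Amat, B. Berthomieu, S. Dal Zilio. A polyhedral abstraction for Petri nets and its application to SMT-based model checking. *Fundamenta Informaticae* 187, 2022. arXiv:2104.09850.
2. N. Amat, S. Dal Zilio, D. Le Botlan. On the complexity of proving polyhedral reductions. *Fundamenta Informaticae*, 2024. arXiv:2306.01466.
3. G. Berthelot. Transformations and decompositions of nets. LNCS 254, 1987.
4. B. Berthomieu, D. Le Botlan, S. Dal Zilio. Petri net reductions for counting markings. SPIN 2018. arXiv:1807.02973.
5. C. De Concini, C. Procesi. Complete symmetric varieties II. *Advanced Studies in Pure Mathematics* 6, 1985.
6. J. Desel, J. Esparza. *Free Choice Petri Nets*. Cambridge University Press, 1995.
7. S. Eilenberg, M.-P. Schützenberger. Rational sets in commutative monoids. *Journal of Algebra* 13, 1969.
8. S. Ginsburg, E. Spanier. Bounded ALGOL-like languages, *Transactions of the AMS* 113, 1964; and Semigroups, Presburger formulas, and languages, *Pacific Journal of Mathematics* 16, 1966.
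9. M. Hack. The equality problem for vector addition systems is undecidable. *Theoretical Computer Science* 2, 1976.
10. J. Hopcroft, J.-J. Pansiot. On the reachability problem for 5-dimensional vector addition systems. *Theoretical Computer Science* 8, 1979.
11. R. Karp, R. Miller. Parallel program schemata. *Journal of Computer and System Sciences* 3, 1969.
12. E. Mayr, An algorithm for the general Petri net reachability problem, STOC 1981; S. R. Kosaraju, Decidability of reachability in vector addition systems, STOC 1982; J.-L. Lambert, A structure to decide reachability in Petri nets, *Theoretical Computer Science* 99, 1992.
13. J. Leroux. The general vector addition system reachability problem by Presburger inductive invariants. *Logical Methods in Computer Science* 6(3), 2010. arXiv:1009.1076.
14. J. Leroux. Vector addition system reachability problem: a short self-contained proof. POPL 2011.
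15. J. Leroux. Presburger vector addition systems. LICS 2013.
16. R. Parikh. On context-free languages. *Journal of the ACM* 13, 1966.
17. P. Sobociński, O. Stephens. Reachability via compositionality in Petri nets. arXiv:1303.1399, 2013.
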